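# A Consensus Trust-Region Framework for Real-Time Optimization with an Additive Bound on the Number of Plant Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Li, Wang and Shao proved that a composite-step trust-region method for real-time optimization (RTO) asymptotically satisfies the plant KKT conditions despite plant-model mismatch. This paper obtains that conclusion with a new method and bounds the number of plant experiments it needs. We assume exact measurements of values and gradients, Lipschitz gradients, and a uniform descent condition on violated constraints. Cost and constraints may be nonconvex. Suppose that the input set is compact and convex, that the model depends smoothly on $q$ bounded parameters, and that for some parameter value the mismatch has $\delta$-Lipschitz gradients. Then an $\varepsilon$-KKT point is reached after $O(q\log(1/\varepsilon)+\delta/\varepsilon^2)$ experiments. The method does not know $\delta$ and needs no identifiability condition. Both terms are necessary in the worst case when the number of inputs is unrestricted. Computations on the models are not counted.

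**Keywords** — real-time optimization, trust region, plant-model mismatch, model adaptation, worst-case complexity

## 1 | INTRODUCTION

In static RTO, each measurement requires moving a process to a new operating point and waiting for steady state. Model evaluations are cheap by comparison. A process model usually has uncertain parameters and, in addition, structural errors that no parameter value removes. Modifier adaptation [1] compensates for both locally by matching the measured values and gradients.

Local matching does not ensure convergence, so it has been combined with convex upper bounds [2] and with trust regions [3]. For inequality-constrained plants, Zhang, Li, Wang and Shao [4, Theorem 9] proved that a composite-step trust-region method asymptotically satisfies the plant KKT conditions. Their theorem gives no rate, and its conclusion is the same for a good model and a poor one.

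Three lines of work bear on the number of experiments.

(1) *Model-free methods.* Approximate first-order points of constrained problems can be found with $O(\varepsilon^{-2})$ evaluations [5]. Recent work also attains this order with strictly feasible iterates, and $O(\varepsilon^{-7/4})$ with Lipschitz Hessians, under linear independence of the active gradients [6]. With Lipschitz gradients alone, the order $\varepsilon^{-2}$ is optimal [7].

(2) *One fixed model.* For unconstrained problems, the curvature of the objective can be replaced in such bounds by the curvature $\delta$ of its difference from a given proxy [8, 9]. Wrong parameter values contribute to this $\delta$ throughout the run.

(3) *Model learning.* Parameter and structure updates have been combined with modifier adaptation [10, 11]. If the plant belongs exactly to an analytic family, $2q+1$ generic experiments identify it [12], but this does not cover structural error. Closest to our work, Dong, Yang and Ma [13] find approximate local optima of an unconstrained function from a known class with $\tilde O(R\,\varepsilon^{-8})$ samples, where $R$ measures the size of the class. They use function values only and also obtain a second-order condition. They require the true function to lie in the class.

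We show that, for nonconvex constrained plants, the cost of the unknown parameters and the cost of the structural error simply add. Under assumptions A1–A4 below and with a bounded input set, one deterministic algorithm reaches an $\varepsilon$-KKT point within

$$O\big(H(\delta)+\delta/\varepsilon^2+\log(1/\varepsilon)\big)\tag{1}$$

experiments, simultaneously for all $\delta\ge0$ and $0<\varepsilon\le1/2$. Here $e^{-H(\delta)}$ is the prior weight of the models whose mismatch is at most $\delta$. The KKT residual of the whole iterate sequence also tends to zero. For a smooth $q$-parameter family, (1) becomes $O(q\log(1/\varepsilon)+\delta/\varepsilon^2)$, so a structurally correct family gives a global linear rate. To our knowledge, no bound of the form (1) has been published for nonconvex problems, even without constraints.

Section 2 fixes the notation, Section 3 gives the algorithm, and Section 4 proves the main result, Theorem 5. Section 5 treats parametric families, lower bounds, and a gradient-free variant for families that nearly contain the plant. Section 6 concludes.

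## 2 | PRELIMINARIES

### 2.1 | Plant problem and model family

Let $\mathcal U\subseteq\mathbb R^n$ be a known closed convex set of diameter $D\le\infty$. The plant problem is

$$\min_{u\in\mathcal U}\ \phi_p(u)\qquad\text{s.t.}\quad g_{p,i}(u)\le0,\quad i=1,\dots,n_g.\tag{2}$$

Write $F_p=(\phi_p,g_{p,1},\dots,g_{p,n_g})$, with components indexed from $0$, and let $F_p'$ be its Jacobian. The Euclidean norm is $\|\cdot\|$. For an output vector $y$, $|y|$ is the maximum norm. For a Jacobian $J$, $|J|$ is the largest Euclidean norm of a row. Thus $|Js|\le|J|\,\|s\|$.

We are given models $F_\theta$, $\theta\in\Theta$, whose values and Jacobians are measurable in $\theta$, and a probability measure $\nu$ on $\Theta$. This measure is a design choice. The plant is not random and need not belong to the family. Define

$$\delta(\theta)=\operatorname{Lip}(F_p'-F_\theta'),\qquad H(\delta)=-\ln\nu\{\theta:\delta(\theta)\le\delta\},\tag{3}$$

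where Lip is the Lipschitz constant on $\mathcal U$. Affine model errors do not contribute to $\delta(\theta)$.

### 2.2 | Merit function and criticality

For $\sigma\ge1$, let

$$c(y)=\max(0,y_1,\dots,y_{n_g}),\qquad f(y)=y_0+\sigma c(y).$$

The function $f$ is convex and $2\sigma$-Lipschitz. We use the standard criticality measure for exact penalty functions (see [5]),

$$\chi(u,y,J)=f(y)-\min\{f(y+Js):u+s\in\mathcal U,\ \|s\|\le1\}.\tag{4}$$

For the plant, put $c_p(u)=c(F_p(u))$ and $\chi_p(u,\sigma)=\chi(u,F_p(u),F_p'(u))$.

**Definition 1: Approximate KKT point.** An input $u\in\mathcal U$ is an $\varepsilon$-KKT point if $c_p(u)\le\varepsilon$ and some $\mu\ge0$ satisfies

$$\sum_i\mu_i\max(-g_{p,i}(u),0)\le\varepsilon,\qquad \max_{u+s\in\mathcal U,\ \|s\|\le1}-\Big(\nabla\phi_p(u)+\sum_i\mu_i\nabla g_{p,i}(u)\Big)^Ts\le\varepsilon.\tag{5}$$

For $\mathcal U=\mathbb R^n$, the last quantity is the norm of the Lagrangian gradient.

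### 2.3 | Comparing models on a pair of inputs

For a map $F$ and inputs $x,x'\in\mathcal U$, define

$$A_F(x,x')=F(x')-F(x)-F'(x)(x'-x),\qquad B_F(x,x')=F'(x')-F'(x),$$

$$\|F\|_{x,x'}=\max\left(\frac{|A_F(x,x')|}{\|x'-x\|^2},\ \frac{|B_F(x,x')|}{\|x'-x\|}\right),\tag{6}$$

with $\|F\|_{x,x}=0$. This is a seminorm, and it is at most $\operatorname{Lip}(F')$. To *test* a pair means to measure $F_p$ and $F_p'$ at both inputs. A test costs at most two experiments and reveals $\|F_p-F_\theta\|_{x,x'}$ for every $\theta$.

## 3 | CONSENSUS TRUST-REGION FRAMEWORK

### 3.1 | Algorithm description

Iteration $k$ has a probability measure $\nu_k$ on the models and a tolerance $\lambda_k>0$.

**Definition 2: Settled and contested pairs.** A pair $(x,x')$ is *settled* if some $\bar\theta\in\Theta$, called a *representative*, satisfies

$$\nu_k\{\theta:\|F_\theta-F_{\bar\theta}\|_{x,x'}\le2\lambda_k\}>3/4.\tag{7}$$

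Otherwise the pair is *contested*.

The algorithm follows a descent path computed from representatives. It consults the plant only when it meets a contested pair or when the path ends.

**Algorithm 1: Consensus Trust-Region Method**

**Step 0: Initialization.** Choose $u_0\in\mathcal U$ and measure the plant there. Set $\sigma=1$, $\varepsilon_{-1}=1$, $\ell_0\equiv0$ on $\Theta$, and $k=0$.

**Step 1: Penalty and accuracy.** While $\chi_p(u_k,\sigma)<\min(1,c_p(u_k))$, double $\sigma$. Set $\sigma_k=\sigma$ and $\chi_k=\chi_p(u_k,\sigma_k)$. Stop if $\chi_k=0$. Otherwise set $\varepsilon_k=\min(\varepsilon_{k-1},\chi_k/4)$.

**Step 2: Weights and radius.** Set

$$W_k=\int e^{-\ell_k/\varepsilon_k^2}\,d\nu,\qquad d\nu_k=W_k^{-1}e^{-\ell_k/\varepsilon_k^2}\,d\nu,\qquad\lambda_k=\varepsilon_k^2\ln(8/W_k),\tag{8}$$

$$a_k=\frac{\varepsilon_k}{640\,\sigma_k\lambda_k},\qquad\Delta_k=\min(a_k,\sqrt{a_k}).\tag{9}$$

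**Step 3: Path calculation.** Let $L$ be a Lipschitz constant for all model Jacobians. Choose an integer $M\ge\max(\Delta_k,L/(2\lambda_k))$ and set $\tau=\Delta_k/M$. Start from $x_0=u_k$, $Y_0=Z_0=F_p(u_k)$ and $J_0=F_p'(u_k)$. Write $\omega_j=\chi(x_j,Y_j,J_j)$. For $t=1,2,\dots$:

- (a) Choose $s_{t-1}$ with $\|s_{t-1}\|\le\tau$, $x_t:=x_{t-1}+s_{t-1}\in\mathcal U$, and
$$f(Y_{t-1}+J_{t-1}s_{t-1})\le f(Y_{t-1})-\tau\omega_{t-1}.\tag{10}$$
- (b) If some pair $(x_r,x_t)$ with $r<t$ is contested, test one such pair, set $u_{k+1}=u_k$, and go to Step 5.
- (c) Fix a representative for each pair $(x_r,x_t)$, $r<t$, and let $A_{rt},B_{rt}$ be its quantities from Section 2.3. Set
$$Z_t=Z_0+J_0(x_t-x_0)+A_{0t},\qquad J_t=J_0+B_{0t}.\tag{11}$$
If $M$ divides $t$, set $Y_t=Z_t$. Otherwise set $Y_t=Y_{t-1}+J_{t-1}s_{t-1}$.
- (d) If $M$ divides $t$ and $\|x_t-x_0\|>\Delta_k$, make a *boundary exit*. Otherwise, if $\omega_t\le\varepsilon_k$, make an *interior exit*. On either exit, set $T=t$ and go to Step 4.

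**Step 4: Acceptance of the trial point.** Test $(x_0,x_T)$ and set $P_k=\tau\sum_{j<T}\omega_j$. If $f(F_p(u_k))-f(F_p(x_T))\ge P_k/2$, set $u_{k+1}=x_T$. Otherwise set $u_{k+1}=u_k$.

**Step 5: Model adaptation.** For the tested pair $(x,x')$, set

$$\ell_{k+1}(\theta)=\max\big(\ell_k(\theta),\ \|F_p-F_\theta\|_{x,x'}\big).$$

Increase $k$ and return to Step 1.

Equation (11) is modifier adaptation at $u_k$, applied to the representative of $(x_0,x_t)$. This representative may change at every point of the path. The weights follow the halving and weighted-majority ideas of online learning [14]. Checking a majority prediction by a few queries is familiar from exact learning [15].

### 3.2 | Implementation issues

The only optimization subproblem is the convex problem (4). Multiplying its solution by $\tau$ gives a step satisfying (10). For a finite family, (7) and (8) are finite sums. For a continuous family they are integrals, and the search for a representative is over a continuum. We assume that these operations are exact; their cost can be exponential in the number of parameters.

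Every experiment lies in $\mathcal U$ and within $2\Delta_k$ of $u_k$. As in [4], experiments may violate the plant inequalities. The numerical constants have not been optimized.

## 4 | GLOBAL CONVERGENCE

### 4.1 | Proof structure

We show that every iteration achieves one of three things. It removes a fixed fraction of the model weight, reduces the merit function by a definite amount, or reaches a nearly critical point.

The main difficulty is that the vectors $Z_t$ and matrices $J_t$ come from different models, so they need not be the values and Jacobians of one smooth map. Lemma 3 shows that they are nevertheless almost consistent along the path, with an error independent of the number of path steps. This is why the terms in (1) add without an extra logarithmic factor.

### 4.2 | Global convergence of the consensus method

#### 4.2.1 | Assumptions

**A1-Smoothness.** The plant and the models are continuously differentiable. On $\mathcal U$, all $F_\theta'$ are Lipschitz with a known constant $L$, and $F_p'$ is Lipschitz with some constant $L_p$.

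**A2-Boundedness.** On $\mathcal U$, $\phi_p$ is bounded below and $|F_p'|\le\beta$.

**A3-Plant constraints.** There is $\kappa>0$ such that every $u\in\mathcal U$ has a direction $d$ with $\|d\|\le1$, $u+d\in\mathcal U$, and $\nabla g_{p,i}(u)^Td\le-\kappa$ for all $i$ with $g_{p,i}(u)>0$.

**A4-Measurements.** An experiment at $u$ returns $F_p(u)$ and $F_p'(u)$ exactly.

The algorithm does not know $L_p$, $\beta$ or $\kappa$. The analysis uses the constants

$$\sigma_*=\frac{1+\kappa+2\beta}{\kappa},\qquad\bar\sigma=2\sigma_*,\qquad G=\phi_p(u_0)-\inf_{\mathcal U}\phi_p+c_p(u_0).$$

If $n_g=0$, the penalty is never doubled and we take $\bar\sigma=1$.

#### 4.2.2 | Criticality measure and penalty coefficient

**Lemma 1 (properties of the criticality measure)**

*(a) For $0<\tau\le1$, some $s$ with $\|s\|\le\tau$ and $u+s\in\mathcal U$ satisfies $f(y+Js)\le f(y)-\tau\chi(u,y,J)$.*

*(b) $|\chi(u,y,J)-\chi(\tilde u,\tilde y,\tilde J)|\le4\sigma|y-\tilde y|+2\sigma|J-\tilde J|+4\sigma|J|\,\|u-\tilde u\|$.*

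*(c) If $\chi_p(u,\sigma)\le\varepsilon$, then (5) holds with $\sum_i\mu_i\le\sigma$.*

*(d) Under A2 and A3, $\chi_p(u,\sigma)\ge\min(1,c_p(u))$ whenever $\sigma\ge\sigma_*$. Hence $\sigma_k\le\bar\sigma$ for all $k$.*

**Proof** (a) Multiply a minimizer in (4) by $\tau$ and use convexity.

(b) Let $h=\|u-\tilde u\|$. If $s$ is admissible in (4) at $u$, then $\tilde s=(u+s-\tilde u)/(1+h)$ is admissible at $\tilde u$, and $\|\tilde s-s\|\le2h$. The same holds with the two points exchanged, which gives the last term. The other two terms follow because $f$ is $2\sigma$-Lipschitz.

(c) We have $\sigma c(y)=\max\{\sum_{i\ge1}\mu_iy_i:\mu\ge0,\ \sum_i\mu_i\le\sigma\}$. By the minimax theorem, some such $\mu$ satisfies

$$\chi_p(u,\sigma)=\big[\sigma c_p(u)-\mu^Tg_p(u)\big]+\max_s\,-\Big(\nabla\phi_p(u)+\sum_i\mu_i\nabla g_{p,i}(u)\Big)^Ts.$$

The bracket is at least $\sum_i\mu_i\max(-g_{p,i}(u),0)\ge0$, and the maximum is nonnegative. This gives (5).

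(d) Let $c=c_p(u)>0$, take $d$ from A3, and put $t=\min(1,c/(\kappa+\beta))$. At the step $td$, each violated constraint has linearized value at most $c-\kappa t$. Each other constraint has linearized value at most $\beta t$, and $0\le\beta t\le c-\kappa t$. Therefore

$$\chi_p(u,\sigma)\ge t(\sigma\kappa-\beta)\ge t(1+\kappa+\beta)\ge\min(1,c).\qquad\square$$

#### 4.2.3 | Progress in the model weights

Call the test of $(x,x')$ in iteration $k$ *informative* if

$$\nu_k\{\theta:\|F_p-F_\theta\|_{x,x'}>\lambda_k\}\ge1/4.\tag{12}$$

**Lemma 2 (progress due to a test)** *Suppose that A1 and A4 hold.*

*(a) The sequence $W_k$ is nonincreasing, $W_0=1$, and $\ln(1/W_k)\le H(\delta)+\delta/\varepsilon_k^2$ for every $\delta\ge0$.*

*(b) After an informative test, $W_{k+1}\le\frac78W_k$, unless the algorithm stops.*

*(c) If a test is not informative, then the pair is settled, and each of its representatives satisfies $\|F_p-F_{\bar\theta}\|_{x,x'}\le3\lambda_k$.*

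**Proof** (a) The functions $\ell_k$ are nondecreasing in $k$, the numbers $\varepsilon_k$ are nonincreasing, and $\ell_k(\theta)\le\delta(\theta)$. For the last claim, restrict the integral in (8) to $\{\delta(\theta)\le\delta\}$.

(b) The set in (12) contributes at most $e^{-\lambda_k/\varepsilon_k^2}=W_k/8$ to $W_{k+1}$. Its complement contributes at most $3W_k/4$.

(c) The models within $\lambda_k$ of the plant in the seminorm have weight above $3/4$. By the triangle inequality, any one of them is a representative. For an arbitrary representative, this set meets the set in (7), which gives the bound $3\lambda_k$. □

#### 4.2.4 | Merit function improvement

Fix an iteration and omit the index $k$ from $\sigma,\lambda,\Delta$. Equation (9) and the choice of $M$ give

$$\sigma\lambda\Delta\le\frac{\varepsilon_k}{640},\qquad\sigma\lambda\Delta^2\le\frac{\varepsilon_k}{640},\qquad\tau\le1,\qquad\frac{L\tau}2\le\lambda\Delta.\tag{13}$$

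The subdivision argument below is a discrete form of the sewing lemma [16].

**Lemma 3 (consistency along the path)** *Suppose that A1 holds and Step 3(c) has been completed at index $t$. Then*

$$|Z_t-Y_t|\le77\lambda\Delta^2,\tag{14}$$

$$f(Z_t)\le f(Z_0)-\tau\sum_{j<t}\omega_j+308\,\sigma\lambda\Delta\,t\tau.\tag{15}$$

**Proof** All pairs among $x_0,\dots,x_t$ are settled. Put $A_{jj}=0$ and $B_{jj}=0$.

First, consider indices $i\le r\le l\le t$ whose three points have mutual distances at most $d$. Every map $F$ satisfies

$$B_F(x_i,x_l)=B_F(x_i,x_r)+B_F(x_r,x_l),$$

$$A_F(x_i,x_l)=A_F(x_i,x_r)+A_F(x_r,x_l)+B_F(x_i,x_r)(x_l-x_r).$$

The sets (7) of the three pairs each have weight above $3/4$, so some model lies in all three. Applying the identities to that model gives

$$|B_{il}-B_{ir}-B_{rl}|\le6\lambda d,\qquad|A_{il}-A_{ir}-A_{rl}-B_{ir}(x_l-x_r)|\le8\lambda d^2.\tag{16}$$

Second, define $E_{il}=A_{il}-\sum_{j=i}^{l-1}B_{ij}s_j$. Direct expansion gives

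$$E_{il}-E_{ir}-E_{rl}=\big[A_{il}-A_{ir}-A_{rl}-B_{ir}(x_l-x_r)\big]-\sum_{j=r}^{l-1}(B_{ij}-B_{ir}-B_{rj})s_j.$$

If the points $x_i,x_r,x_{r+1},\dots,x_l$ have mutual distances at most $d$, then (16) yields

$$|E_{il}-E_{ir}-E_{rl}|\le8\lambda d^2+6\lambda d\,(l-r)\tau.\tag{17}$$

We claim that, with $m=l-i$,

$$|E_{il}|\le32\lambda(m\tau)^2+mL\tau^2/2.\tag{18}$$

For $m=1$, this is the Taylor bound for the representative. For $m\ge2$, split the index interval into parts of lengths $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, whose squares sum to at most $5m^2/9$. Apply the induction hypothesis to both parts and (17) with $d=m\tau$. Since $32\cdot\frac59+14<32$, (18) follows. By (13),

$$|E_{il}|\le33\lambda\Delta\,(l-i)\tau\qquad\text{if }l-i\le M.\tag{19}$$

Third, divide the path into blocks of $M$ steps. Let $r$ be a multiple of $M$ and let $r<l\le\min(r+M,t)$. By (11),

$$e_l:=Z_l-Z_r-\sum_{j=r}^{l-1}J_js_j=E_{0l}-E_{0r}.$$

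If $r=0$, then (19) gives $|e_l|\le33\lambda\Delta\,l\tau$. If $r>0$, then $\|x_r-x_0\|\le\Delta$, because the path did not exit at $r$. We can then use (17) with $i=0$ and $d=2\Delta$ to obtain

$$|e_l|\le|E_{rl}|+32\lambda\Delta^2+12\lambda\Delta^2\le77\lambda\Delta^2.$$

Since $Z_t-Y_t$ is either $0$ or $e_t$, (14) holds.

Finally, summing (10) within a block gives

$$f(Z_l)\le f(Z_r)-\tau\sum_{j=r}^{l-1}\omega_j+2\sigma|e_l|.$$

For $t\le M$, this proves (15). For $t>M$, there are $\lceil t/M\rceil\le2t\tau/\Delta$ blocks, each with an error term of at most $154\sigma\lambda\Delta^2$. Summing over the blocks proves (15). □

**Theorem 4 (progress in one iteration)** *Suppose that A1 and A4 hold. Step 3 terminates, and at least one of the following statements is true.*

*(I) The test is informative.*

*(II) The trial point is accepted, $\Delta_k<D$, and the plant merit decreases by at least $\varepsilon_k\Delta_k/2$.*

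*(III) The trial point is accepted and $\chi_p(u_{k+1},\sigma_k)\le2\varepsilon_k$.*

**Proof** We have $\omega_0\ge4\varepsilon_k$, and $\omega_j>\varepsilon_k$ at every index where the path continues. If the path were infinite, (13) and (15) would give $f(Z_t)\le f(Z_0)-\varepsilon_kt\tau/2\to-\infty$. At multiples of $M$, however, we would have $\|x_t-x_0\|\le\Delta$, and thus $|Z_t-Z_0|\le|J_0|\Delta+L\Delta^2/2$. So the path is finite.

Suppose that (I) fails. By Lemma 2(c), the tested pair is settled, so it is the pair $(x_0,x_T)$ of Step 4. Put $d=\|x_T-x_0\|\le\min(2\Delta,T\tau)$. Lemma 2(c) and (11) give

$$|F_p(x_T)-Z_T|\le3\lambda d^2,\qquad|F_p'(x_T)-J_T|\le3\lambda d.\tag{20}$$

Combining (13), (15), (20) and $P_k\ge\varepsilon_kT\tau$,

$$f(F_p(u_k))-f(F_p(x_T))\ge P_k-320\,\sigma\lambda\Delta\,T\tau\ge P_k/2.$$

Hence the trial point is accepted.

At a boundary exit, $\Delta<d\le\min(D,T\tau)$, which gives (II). At an interior exit, Lemma 1(b), (14) and (20) give

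$$\chi_p(x_T,\sigma)\le\varepsilon_k+4\sigma(77+12)\lambda\Delta^2+12\sigma\lambda\Delta\le2\varepsilon_k,$$

which is (III). □

#### 4.2.5 | First-order optimality

**Theorem 5 (convergence and number of experiments)** *Suppose that A1–A4 hold and Algorithm 1 starts from any $u_0\in\mathcal U$.*

*(a) Let $0<\varepsilon<1$ and $\delta\ge0$. Put $\hat D=1$ if $\delta\ge\varepsilon$. If $\delta<\varepsilon$, suppose that $D<\infty$ and put $\hat D=\max(1,D)$. The algorithm reaches an iterate with $\chi_k\le\varepsilon$, which is an $\varepsilon$-KKT point of (2), after at most*

$$\big(16+2560\,\bar\sigma^2G\hat D\big)\Big(H(\delta)+\frac{16\,\delta}{\varepsilon^2}+3\Big)+2\log_2\frac{4\bar\sigma}{\varepsilon}+3\tag{21}$$

*plant experiments.*

*(b) Either the algorithm stops at a KKT point, or $\chi_k\to0$. In the second case, all residuals in Definition 1 tend to zero along the whole sequence, with $\sum_i\mu_i\le\bar\sigma$, and every accumulation point is a KKT point.*

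The bound (21) does not involve $n$, $n_g$, $L$ or $L_p$ explicitly.

**Proof** By Step 1, $\chi_k\le\varepsilon<1$ implies $c_p(u_k)\le\varepsilon$. Lemma 1(c) then shows that $u_k$ is an $\varepsilon$-KKT point with $\sum_i\mu_i\le\bar\sigma$.

(a) Let $Q=H(\delta)+16\delta/\varepsilon^2$, which we may assume finite. Suppose that $\chi_k>\varepsilon$ for $k=0,\dots,K$. For these $k$ we have $\varepsilon_k\ge\varepsilon/4$, and so $\ln(1/W_k)\le Q$ by Lemma 2(a). We count the iterations $k<K$ according to Theorem 4.

By Lemma 2(b), at most $Q/\ln(8/7)\le8Q$ iterations satisfy (I).

After an iteration satisfying (III), either $\sigma_{k+1}\ge2\sigma_k$ or $\varepsilon_{k+1}\le\varepsilon_k/2$. The ratio $\sigma_k/\varepsilon_k$ is nondecreasing and lies in $[1,4\bar\sigma/\varepsilon]$. So there are at most $\log_2(4\bar\sigma/\varepsilon)$ such iterations.

For (II), we use the scaled merit function, as in [4, 17]:

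$$\psi_k=\frac{\phi_p(u_k)-\inf_{\mathcal U}\phi_p}{\sigma_k}+c_p(u_k).$$

Neither an accepted step nor an increase of $\sigma$ increases it, so $0\le\psi_k\le G$. An iteration satisfying (II) reduces it by at least $\varepsilon_k\Delta_k/(2\sigma_k)$. By (8) and (9),

$$\frac{\varepsilon_ka_k}{2\sigma_k}=\frac1{1280\,\sigma_k^2\ln(8/W_k)}\ge\gamma:=\frac1{1280\,\bar\sigma^2(Q+3)}.$$

There are three cases.

- If $a_k\le1$, then $\Delta_k=a_k$ and the reduction is at least $\gamma$.
- If $a_k>1$ and $\delta<\varepsilon$, then $\Delta_k=a_k/\Delta_k\ge a_k/D$ and the reduction is at least $\gamma/\hat D$.
- If $a_k>1$ and $\delta\ge\varepsilon$, then $\Delta_k>1$ and $Q\ge16/\varepsilon$. The reduction is at least $\varepsilon/(8\bar\sigma)\ge\gamma$.

Thus at most $G\hat D/\gamma$ iterations satisfy (II), and

$$K\le8Q+\log_2(4\bar\sigma/\varepsilon)+1280\,\bar\sigma^2G\hat D(Q+3).$$

For the largest such $K$, reaching $u_{K+1}$ takes at most $2K+3$ experiments. This proves (21).

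(b) Suppose that the algorithm does not stop. For $\delta=\max(1,L+L_p)$ we have $H(\delta)=0$. Part (a) then gives $\inf_k\chi_k=0$, and hence $\liminf_k\chi_k=0$ because every $\chi_k$ is positive. We pass to the full limit by adapting a standard argument [17, Theorem 6.4.6].

Discard finitely many iterations so that $\sigma_k$ is constant. The merit is bounded below, so the sum of $P_k$ over the accepted iterations is finite.

Fix $w>0$. On any path, the indices with $j\tau\le\varrho$ satisfy

$$\|x_j-x_0\|\le\varrho,\qquad|J_j-J_0|\le L\varrho,\qquad|Y_j-Y_0|\le(\beta+L\varrho)\varrho.$$

These bounds follow from (11), A1, A2 and the recursion for $Y_j$. By Lemma 1(b), there is $\varrho>0$, independent of $k$, such that $\chi_k\ge w$ implies $\omega_j\ge w/2$ at all these indices. An accepted iteration with $\chi_k\ge w$ therefore has

$$P_k\ge\tfrac w2\min(T\tau,\varrho)\ge\tfrac w2\min(\|u_{k+1}-u_k\|,\varrho).\tag{22}$$

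Suppose that $\chi_k\ge2w$ for infinitely many $k$. For each such $k$, let $l>k$ be the first index with $\chi_l<w$. By (22) and summability, $\|u_l-u_k\|\to0$ as $k\to\infty$. But $\chi_p(\cdot,\sigma)$ is Lipschitz by Lemma 1(b), A1 and A2, which contradicts $\chi_k-\chi_l>w$. Hence $\chi_k\to0$.

The multipliers are bounded, so taking subsequential limits in Definition 1 shows that every accumulation point is a KKT point. □

### 4.3 | Relationship with the composite-step method

The proofs use A1–A3 only on the convex hull of the generated points. Thus, if $\mathcal U=\mathbb R^n$ and these points stay in a compact convex set, as is assumed in [4], it suffices to impose the assumptions on that set and to let $D$ be its diameter.

With a single model, A1 and A2 then follow from the smoothness and boundedness hypotheses of [4], provided the curvature bound $L$ of the model is known. Our A3 follows from the second half of their constraint assumption, and A4 is the information needed for their first-order matching. Theorem 5(b) therefore gives the conclusion of [4, Theorem 9], for a different algorithm. It does not need their bound on normal steps, their constraint qualification at feasible points, global solutions of nonconvex subproblems, or a large initial penalty. An adaptive penalty is also outlined in [4]. Unlike their method, ours has the penalty coefficient in its subproblem.

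Theorem 5(a) has no counterpart in [4].

## 5 | CASE STUDIES

The following three cases are treated analytically.

### 5.1 | Finite and parametric families

**Corollary 6 (additive cost of model uncertainty)** *Suppose that A1–A4 hold, $0<\varepsilon\le1/2$, and some model has $\delta(\theta^*)\le\delta$. Suppose also that $D<\infty$ or $\delta\ge\varepsilon$. Let $\nu$ be uniform.*

*(a) For a family of $N$ models, Algorithm 1 reaches an $\varepsilon$-KKT point within $O(\ln N+\ln(1/\varepsilon)+\delta/\varepsilon^2)$ experiments.*

*(b) If $\Theta=[0,1]^q$ and $\operatorname{Lip}(F_\theta'-F_{\tilde\theta}')\le L_\Theta\|\theta-\tilde\theta\|_\infty$, it does so within*

$$O\big(q\ln(1/\varepsilon)+\delta/\varepsilon^2\big)\tag{23}$$

*experiments. The constants depend only on $\bar\sigma$, $G$, $\hat D$ and, in (b), $L_\Theta$.*

**Proof** In (a), $H(\delta)\le\ln N$. In (b), some cube in $\Theta$ of side $\min(1,\varepsilon^2/L_\Theta)$ contains $\theta^*$. Hence $H(\delta+\varepsilon^2)\le q\ln(1+L_\Theta/\varepsilon^2)$. Apply Theorem 5 at the level $\delta+\varepsilon^2$. □

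The hypothesis in (b) holds when $\mathcal U$ is compact and the model is three times continuously differentiable in $(u,\theta)$. For $\delta=0$, the best KKT residual then decays geometrically from any starting point. No convexity or second-order condition is required.

This rate does not come from identifying the plant. Take $\mathcal U=\Theta=[0,1]^q$ and $\phi_\theta(u)=h^3b((u-\theta)/h)$, where $b$ is a fixed smooth bump. The constants $L$ and $L_\Theta$ stay bounded as $h\to0$. Yet the family contains on the order of $h^{-q}$ bumps with disjoint supports, and telling them apart takes that many experiments in the worst case.

### 5.2 | Worst-case families

Both terms in (23) are necessary, even without plant inequalities. The construction for the first term is a smooth version of the LeadingOnes problem from black-box complexity [18].

**Theorem 7 (lower bounds)** *Consider problems with $n_g=0$, arbitrary $n$ and $\mathcal U$, and $q$-parameter families with $L,L_\Theta,G\le1$. Consider any method, possibly randomized, that knows the family, uses the measurements in A4, and returns an $\varepsilon$-KKT point with probability at least $1/2$.*

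*(a) For each $q\ge1$ and all sufficiently small $\varepsilon$, it needs $\Omega(q\ln(1/\varepsilon))$ experiments in the worst case, even if $D=1$ and the plant belongs to the family.*

*(b) Fix $q\ge1$ and $\delta>0$, and allow every plant with $\delta(\theta^*)\le\delta$ for some $\theta^*$. For all sufficiently small $\varepsilon$, the optimal worst-case number of experiments lies within absolute constant factors of $q\ln(1/\varepsilon)+\delta/\varepsilon^2$.*

**Proof** (a) Let $b=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ and $n=qb$. Let $\mathcal U$ be the cube of side $1/\sqrt n$ centered at the origin. Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. For $\xi\in\{-1,1\}^n$, define

$$\phi_\xi(u)=-4\varepsilon\sum_{j=1}^n(1+v_j)\prod_{i<j}\zeta(v_i),\qquad v_j=2\sqrt n\,\xi_ju_j\in[-1,1].$$

The values, gradients and Hessians of these functions have norm at most $Cn^3\varepsilon$, where $C$ is absolute. Assign the $2^n$ functions to the nodes of the uniform grid in $[0,1]^q$ with $2^b$ nodes per axis, and interpolate multilinearly in $\theta$. Then $L_\Theta\le2Cq\,2^bn^3\varepsilon\le2Cqn^3\sqrt\varepsilon$. So $L,L_\Theta,G\le1$ for small $\varepsilon$.

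Suppose that some $v_j<1/2$, and take the first such $j$. Then $\partial\phi_\xi/\partial v_j\le-4\varepsilon$. Moving $v_j$ to $1$ is an admissible step in (5), with linearized decrease above $2\varepsilon$. Hence every $\varepsilon$-KKT point has $\xi_ju_j>0$ for all $j$.

Now draw $\xi$ uniformly. For an experiment at $u$, let $j$ be the first index with $\xi_ju_j\le0$, or $j=n$ if there is none. Since $\zeta$ and $\zeta'$ vanish on $(-\infty,0]$, the measurement depends only on $u$ and $\xi_1,\dots,\xi_j$. Reveal this prefix to the method. The unrevealed signs remain independent and uniform, and each newly read sign ends the prefix with probability at least $1/2$. So one experiment reveals at most two new signs in expectation.

Treat the returned point as one more experiment. Success then requires all $n$ signs to be revealed. By Markov's inequality, a method with $m$ experiments succeeds with probability at most $2(m+1)/n$. Therefore $m\ge n/4-1$.

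(b) Carmon, Duchi, Hinder and Sidford [7, Theorem 2] prove the following. Consider smooth functions on $\mathbb R^n$, with $n$ unrestricted, that have $\delta$-Lipschitz gradient and satisfy $\phi(0)-\inf\phi\le1$. Every randomized method needs $\Omega(\delta/\varepsilon^2)$ queries in the worst case to find $\|\nabla\phi\|\le\varepsilon$ with probability at least $1/2$.

Take these functions as plants and let all models be zero. Together with (a), this gives the lower bound. The upper bound is Corollary 6(b) with $\varepsilon\le\delta$ and $\bar\sigma=\hat D=1$. When $n_g=0$, the proof of Theorem 5(a) does not use the gradient bound $\beta$. □

### 5.3 | Measurements without gradients

If the family nearly contains the plant, gradient measurements can be avoided. As in [13], we probe along random directions.

**Theorem 8 (value measurements only)** *Let $\mathcal U$ be compact, and allow exact value measurements within distance $1$ of $\mathcal U$. On this enlarged set, suppose that the plant and $N$ models have $L$-Lipschitz Jacobians, with $L\ge1$ known. Suppose that A2 and A3 hold and that some $\sigma\ge\sigma_*$ is known. For $\varepsilon,\alpha\in(0,1)$, put*

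$$R=1+\lceil4\ln N\rceil,\qquad\gamma=\frac{\varepsilon}{4\sigma},\qquad\eta=\frac1{nL}\Big(\frac{\alpha\gamma}{12R}\Big)^2.$$

*If some model satisfies $|F_p-F_\theta|\le\eta$ on the enlarged set, then $2R$ value measurements suffice to find an $\varepsilon$-KKT point with probability at least $1-\alpha$.*

**Proof** Call two maps *$j$-close at $x$* if their values differ there by at most $j\eta$ and their Jacobians by at most $j\gamma$. Start with the set $V$ of all models and repeat the following round.

1. If there is $x\in\mathcal U$ at which no member of $V$ is 2-close to more than half of $V$, let $\hat x$ be such a point.
2. Otherwise choose such a member $\theta_x$ for every $x\in\mathcal U$ and put $v(x)=F_{\theta_x}(x)$. Choose $\hat x$ with $f(v(\hat x))\le\inf_xf(v(x))+\eta$.
3. Draw $d$ uniformly from the unit sphere. Measure the plant at $\hat x$ and $\hat x+hd$, where $h=\sqrt{\eta/L}\le1$. Delete every model whose error exceeds $\eta$ at either point. If more than $3/4$ of $V$ remains, return $\hat x$.

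The accurate model is never deleted, so there are at most $R$ rounds.

Consider a model that is not 1-close to the plant at $\hat x$, and let $e=F_p-F_\theta$. It can survive only if $|e'(\hat x)|>\gamma$ and

$$|e'(\hat x)d|\le2\eta/h+Lh=3\sqrt{\eta L}.$$

A coordinate of a uniform unit vector satisfies $\Pr(|d_1|\le t)\le t\sqrt n$. So the model survives with probability at most $3\sqrt{n\eta L}/\gamma=\alpha/(4R)$.

If at most half of $V$ is 1-close to the plant at $\hat x$, returning requires more than $|V|/4$ of the other models to survive. By Markov's inequality, this has probability at most $\alpha/R$. Thus, with probability at least $1-\alpha$, more than half of $V$ is 1-close to the plant at $\hat x$ in the final round.

Those models are mutually 2-close at $\hat x$, so $\hat x$ was chosen by rule 2. Any two majorities intersect. Hence, for each $x\in\mathcal U$, some model is both 1-close to the plant at $\hat x$ and 2-close to $\theta_x$ at $x$. Taylor's bound for this model gives

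$$|v(x)-F_p(\hat x)-F_p'(\hat x)(x-\hat x)|\le3\eta+\gamma\|x-\hat x\|+\tfrac L2\|x-\hat x\|^2.$$

Apply this at $x=\hat x$ and at $x=\hat x+s$, where $s$ is the plant step from Lemma 1(a) with $\tau=\gamma/L$. The choice of $\hat x$ yields

$$\tau\chi_p(\hat x,\sigma)\le13\sigma\eta+3\sigma\gamma\tau.$$

Since $\eta L\le\gamma^2/144$, we get $\chi_p(\hat x,\sigma)\le4\sigma\gamma=\varepsilon$. Lemma 1(c) and (d) complete the proof. □

Suppose, for example, that the plant belongs to a family on $[0,1]^q$ that meets these smoothness conditions and whose values are uniformly Lipschitz in $\theta$. A grid of accuracy $1/Z$ has $\ln N=O(q\ln Z)$, so $R^2=O(q^2\sqrt Z)$. The choice $Z=(Cnq/(\alpha\varepsilon))^4$, with $C$ sufficiently large, then gives $1/Z\le\eta$. Hence $O(q\ln(nq/(\alpha\varepsilon)))$ value measurements suffice. For first-order points, this replaces the polynomial dependence on $1/\varepsilon$ in [13] by a logarithmic one and allows nonconvex constraints, at the price of a logarithmic dependence on $n$.

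## 6 | CONCLUSION

Under A1–A4, the consensus trust-region method retains the asymptotic KKT guarantee of the composite-step method and adds an explicit bound on plant experiments. For smooth parametric families on bounded input sets, unknown parameters cost $O(q\log(1/\varepsilon))$ experiments. Only the structural error of the best model multiplies $\varepsilon^{-2}$. Both terms are necessary in the worst case over all input dimensions. The analysis assumes exact measurements and does not limit computation on the models. Measurement noise and efficient computation of the consensus remain open.
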